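# The Price of Removing Layers from a Random Deep Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Bhaskara, Ge and Ma showed how to learn random sparse deep generative nets, and suggested that such a net cannot be represented with half as many layers. We prove this for nets of comparable size, and find the tradeoff between depth and size. Consider a random threshold net of depth $\ell$, width $n$ and degree $d=n^\gamma$, with $\gamma$ small in terms of $\ell$. Every net of depth $s\le \ell$ with $o(nd^{\lceil \ell/s\rceil})$ wires generates a distribution at statistical distance $1-o(1)$ from it. The shallow net may use unbounded fan-in and fan-out, real weights, and its own latent variables. In particular, removing a single layer costs a factor of $d$ in size.

For $\pm1$ weights the tradeoff is tight up to one layer. For approximating the input-output map of a net with sparse outputs, it is tight up to a constant factor. The proof rests on a new property of random layered graphs: they have no sparse bounded-reach shortcuts, even if the shortcuts may create false connections.

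## 1 Introduction

If data comes from a deep net, must a good model of it be deep? Arora, Bhaskara, Ge and Ma [ABGM14] introduced a clean setting for this question. A random sparse $0/1$ vector passes through $\ell$ layers of threshold gates, wired by random graphs of degree $d$, and the learner sees the bottom layer. Their algorithm recovers all $\ell$ layers. One could hope to improve on it with a learner that outputs a shallower net of about the same size.

They gave some evidence against this hope. For a random two-layer net, every one-layer net *fed the same input* errs with probability $\Omega(\rho^2)$, where $\rho$ is the input density. They suggested that, more generally, a random $t$-layer net has no representation with $t/2$ layers. They also noted that a proof for $t>3$ appears to run into open problems about threshold circuits.

The suggestion needs a size bound, because two layers of unlimited size can compute anything. We measure size by the total number of wires, that is, of nonzero weights. If one instead bounds the fan-in of every gate, it is enough to count the inputs that an output can see. A bound on total wires is much weaker, since a net with $O(n)$ wires can connect every input to every output. This freedom is useful. In Section 7 we approximate many disjoint copies of one random net, of any constant depth, using three layers and a linear number of wires. Those copies look locally just like a single random net, so local properties such as unique neighbors cannot prove a lower bound.

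We show that a single random net does need its depth.

- **(a)** At depth $s$, it takes $\Omega(nd^{\lceil \ell/s\rceil})$ wires to get any constant overlap with the true distribution. The true net has $O(nd)$ wires, and every shallower one needs $\Omega(nd^2)$.
- **(b)** The same bound holds for a net that is given the true top layer and may make a small constant relative error.
- **(c)** The bound in (b) is optimal up to a constant factor when the output is sparse. For $\pm1$ weights, the bound in (a) is optimal up to one layer and logarithmic factors.

We need $d\le n^{2^{-O(\ell)}}$, which is a smaller range than the learning algorithm handles. All the nets in question then have slightly superlinear size, and this is why the open problems about threshold circuits do not intervene.

**Context.** Depth separations for nets with continuous activations are known from Eldan and Shamir [ES16] and Telgarsky [Tel16]. Safran [Saf26] recently separated all adjacent depths of ReLU nets, and Krishnan and Mossel [KM26] treat binary inputs. These results use specially designed real-valued functions and do not give lower bounds for Boolean threshold circuits.

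For threshold circuits the closest results concern parity. Impagliazzo, Paturi and Saks [IPS97] proved that it needs $n^{1+2^{-O(s)}}$ wires at depth $s$. Chen, Santhanam and Srinivasan [CSS18] gave an average-case version, and Zhou and Li [ZL26] improved the bound to $\tilde\Omega(n^{1+1/(2^{s-1}-1)})$. Combined with the circuits of [PS94], this separates a large depth $s$ only from depth about $1.44s$. Chen and Tell [CT19] explain why much larger wire bounds are hard to obtain. To our knowledge, ours is the first wire tradeoff for threshold nets that is tight at every constant depth, and the first that separates all adjacent depths for sampling. Unlike parity, our hard function is random and has many outputs.

Our graph theorem is related to lower bounds for shortcuts by Hesse [Hes03] and, with auxiliary vertices, by Bernstein et al. [BFH+26]. Those shortcuts must preserve reachability exactly. The wiring of a threshold net need not do so.

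## 2 Definitions and Results

The ground truth has layers $V_\ell$ (top)$,\dots,V_0$ (observed), each with $n$ nodes. The weighted graph from $V_a$ to $V_{a-1}$ is $G_a$. The top assignment $h=h^{(\ell)}$ is a uniformly random $0/1$ vector with $k=\rho n$ ones, and
$$h^{(a-1)}=\operatorname{sgn}(G_ah^{(a)}),\qquad y(h)=h^{(0)}.$$
Here $\operatorname{sgn}(z)$ is $1$ for $z>0$ and $0$ otherwise. The *footprint* $F(u)$ of a top node $u$ is its set of descendants in $V_0$.

*Random deep net assumption:* Each possible edge is present independently with probability $d/n$, where $d$ is an integer. The weights are independent and uniform, either in $\{\pm1\}$ or in $[-1,1]$. We fix constants $\ell\ge2$ and $C\ge1$, put $\gamma_0=20^{-\ell-4}$ and $m=\lceil n^{\gamma_0}\rceil$, and assume
$$d\ge\log^2n,\qquad \rho\ge1/m,\qquad \rho d^\ell\le C. \tag{1}$$
Thus $d^\ell\le Cm$. The main setting of [ABGM14] has $d=n^\gamma$ and $\rho(d/2)^\ell$ constant, and it satisfies (1) when $\gamma<\gamma_0/\ell$. Hidden constants may depend on $\ell$ and $C$, and $n$ is large. "With high probability" means with probability $1-o(1)$ over the net.

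**Definition 1 (Generator).** A *unit* computes $\phi(\sum_j a_jz_j)$ from its inputs $z_j$. The weights $a_j$ are arbitrary reals, and $\phi:\mathbb R\to\mathbb R$ is any step function with at most $m$ jumps. A *generator* is an acyclic network of units over input nodes called *seeds*. It has $n$ output units, which have no outgoing wires and are identified with $V_0$. The seeds are either independent real random variables with arbitrary distributions, or a uniformly random $0/1$ vector with a prescribed number of ones. The *depth* is the number of wires on a longest path.

Units include threshold gates, as well as ReLU and sigmoid gates whose outputs are quantized to $\gamma_0\log_2n$ bits. Wires may skip layers, and degrees are unrestricted.

**Theorem 1.** *There is a constant $c>0$ such that with high probability the following holds for all $1\le s\le\ell$. If a generator has depth at most $s$ and fewer than $c\,nd^{\lceil\ell/s\rceil}$ wires, then its output has statistical distance more than $1-1/m$ from $y(h)$.*

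In [ABGM14] the observed layer may also be linear. Theorem 1 covers that version, against generators with linear outputs, because applying $\operatorname{sgn}$ to both outputs cannot increase statistical distance.

Next suppose the seeds of the generator are the coordinates of $h$. Its *error* is the expected number of outputs that differ from $y(h)$, divided by $kd^\ell$. The normalization is the order of the expected number of ones in $y(h)$.

**Theorem 2.** *There are constants $c,\epsilon>0$ such that with high probability, for all $1\le s\le\ell$:*

1. *Every such generator of depth at most $s$ and error at most $\epsilon$ has at least $c\,nd^{\lceil\ell/s\rceil}$ wires.*
2. *Some depth-$s$ net of OR gates with $O(nd^{\lceil\ell/s\rceil})$ wires has error $O(\rho d^\ell)$.*

So once $\rho d^\ell$ is below a small constant, error $\epsilon$ at depth $s$ costs $\Theta(nd^{\lceil\ell/s\rceil})$ wires. The next statement shows how little room Theorem 1 leaves.

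**Proposition 3.** *Suppose the weights are $\pm1$ and $d\ge n^\gamma$ for a constant $\gamma>0$. With high probability, for each integer $b\ge1$, some threshold net of depth $\lceil(\ell-1)/b\rceil+1$ with $nd^b\operatorname{polylog}n$ wires computes $y(h)$ for all but a $1/n$ fraction of the inputs $h$.*

Hence, with a budget of $nd^{b+1/2}$ wires, the least depth that achieves statistical distance at most $1/2$ is $\lceil\ell/b\rceil$ or $\lceil\ell/b\rceil+1$. For $\ell\ge3$, the cost at depth $\ell-1$ is $\tilde\Theta(nd^2)$.

**Proof ideas.** Changing a top node $u$ changes a constant fraction of its footprint (Section 3). A successful generator must do likewise. After a suitable restriction, each live gate of a sparse generator depends on a single random bit (Section 5). This yields wires that carry one seed to much of $F(u)$, and they can be chosen to avoid any small set of gates. We collect such wires for half of the top nodes without using any gate too often (Section 6). The result is a depth-$s$ shortcut for the random graph, in which no vertex reaches too many outputs.

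The main step is to show that such a shortcut needs $\Omega(nd^{\lceil\ell/s\rceil})$ edges (Section 4). Direct counting fails, because the shortcut may have far more edges than the random graph itself. We instead delete most of its edges at random, and show that what remains would still reveal too much about one layer.

Several ingredients have precedents. Passing to a subproblem on which counting works goes back to Nechiporuk [Nec66], and Goldreich and Tal [GT18] used it for objects with few random bits. Lovett and Viola [LV12] played the distance of a code against the low sensitivity of a sampler. Our treatment of a layer of gates under restriction follows [CSS18], and what we add there is that the restriction preserves output entropy.

## 3 Each top node leaves a footprint

We use the following properties throughout. They are proved in Appendix A.

**Lemma 4.** *With high probability, all in-degrees and out-degrees are at most $2d$, any two nodes are joined by at most two directed paths, and at most $\sqrt n$ pairs are joined by more than one.*

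The next lemma is a version of the weight-tied autoencoder property of [ABGM14] that allows a dense bottom layer.

**Lemma 5.** *There is a constant $\beta>0$ such that with high probability there is a set of "typical" inputs, containing all but a $1/n$ fraction of the inputs, with the following property. If $h,h'$ are typical and $h_u\ne h'_u$, then $y(h)$ and $y(h')$ differ on at least $\beta d^\ell$ nodes of $F(u)$.*

*Proof.* Let $\kappa=\frac16\exp(-2^{\ell+1}C)$. For $w\in V_a$ with $a\ge1$, define
$$\sigma_w(h)=\sum_{v\in V_{a-1}}\tau_{wv}\,h^{(a-1)}_v,$$
where $\tau_{wv}\in\{0,\pm1\}$ is the sign of the weight from $w$ to $v$. Call $h$ *typical* if $\sigma_w\ge2\kappa d$ for every such $w$ that is on, and $\sigma_w\le\kappa d$ for every such $w$ that is off.

Fix $h$ and expose the graphs above $V_a$. Except with probability $n^{-\omega(1)}$ their degrees are at most $2d$, so at most $k(2d)^{\ell-1}\le2^\ell Cn/d$ nodes of $V_a$ are on. The $n$ summands of $\sigma_w$ are independent, bounded by $1$ in absolute value, and each nonzero with probability at most $d/n$.

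If $w$ is off, the summands have mean zero. Suppose $w$ is on. Condition on the presence of the edge $(w,v)$, on its magnitude $\alpha$, and on the remaining input $z$ to $v$. The summand then has mean $\frac12(\operatorname{sgn}(z+\alpha)-\operatorname{sgn}(z-\alpha))$. This is nonnegative, and it equals $\frac12$ when $v$ has no other active parent. That event has probability at least $(1-d/n)^{2^\ell Cn/d}\ge6\kappa$. Hence $\mathbb E\sigma_w\ge3\kappa d$.

By Bernstein's inequality and a union bound, $h$ is typical with probability $1-n^{-\omega(1)}$. Markov's inequality gives the claimed fraction of typical inputs.

If two typical inputs give different values to $w$, their sums $\sigma_w$ differ by at least $\kappa d$. So they give different values to at least $\kappa d$ children of $w$. Starting from $u$, we obtain $(\kappa d)^\ell$ paths that end at differing outputs. By Lemma 4 we may take $\beta=\kappa^\ell/2$. ∎

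## 4 Random graphs have no sparse shortcuts

**Definition 2 (Shortcut).** A *shortcut* of depth $s$ is a digraph $\Gamma$ with levels $L_s,\dots,L_1$ and $L_0=V_0$, in which every edge goes down one level. For each vertex $g$, the set $\mathrm{Out}(g)\subseteq V_0$ reachable from $g$ must have size at most $n^{1/5}$.

The shortcut may depend on the net, and $\mathrm{Out}(g)$ may be much larger than a footprint.

**Theorem 6.** *With high probability the following holds for all integers $b\ge0$ and $1\le s\le\ell$ with $bs<\ell$. For every shortcut of depth $s$ with $W$ edges, and every map $\pi$ from $V_\ell$ to its vertices,*
$$\sum_{u\in V_\ell}|\mathrm{Out}(\pi(u))\cap F(u)|=O\big(Wd^{\ell-b-1}+nd^{\ell-1}\big).$$

Apart from the degree bound, randomness enters through one counting lemma. A *sketch* for layer $a\ge1$ is a digraph on $V_a$, $V_0$ and any auxiliary vertices, in which each node of $V_a$ reaches at most $n^{1/4}$ nodes of $V_0$. It *explains* an edge $(w,w')$ of $G_a$ if some $v\in V_0$ is reachable both from $w$ in the sketch and from $w'$ in the net. Every vertex is reachable from itself.

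**Lemma 7.** *With high probability, every sketch with $q$ edges explains at most $10q+n$ edges.*

*Proof.* Fix $G_1,\dots,G_{a-1}$, with degrees at most $2d$. We may assume $q\le n^2$. Up to isolated vertices and the names of auxiliary ones, there are at most $(2n+2q)^{2q}\le n^{5q}$ sketches with $q$ edges.

A given sketch determines at most $n^{5/4}(2d)^\ell$ pairs $(w,w')$ that it would explain if they were edges. The number of them present in $G_a$ is binomial, with mean at most $n^{1/3}$. For $r=10q+n$, it reaches $r$ with probability at most
$$(en^{1/3}/r)^r\le n^{-r/2}=n^{-5q-n/2}.$$
Take a union bound over the sketches, $q$ and $a$. ∎

*Proof of Theorem 6.* Fix a net that satisfies Lemmas 4 and 7. An *$a$-path* is a path in the net from $V_a$ to $V_0$. We construct sets $\mathcal P_a$ of $a$-paths and constants $K_a$ with two properties.

1. For all $w\in V_a$ and $g\in L_t$, at most $K_ad^{bt}$ paths of $\mathcal P_a$ lead from $w$ into $\mathrm{Out}(g)$.
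2. All but $O(Wd^{a-b-1}+nd^{a-1})$ of the $a$-paths belong to $\mathcal P_a$.

The case $a=\ell$ proves the theorem, since $bt\le bs\le\ell-1$. We start with $\mathcal P_0=V_0$ and $K_0=1$. For $a\ge1$ put
$$J=2^\ell+(s+1)K_{a-1},\qquad K_a=20J.$$

**Step 1: Remove the violations.** Begin with all $a$-paths that consist of an edge followed by a member of $\mathcal P_{a-1}$. While some $w$ and $g\in L_t$ violate Property 1, remove exactly $K_ad^{bt}$ of the offending paths, and call them a *bundle* for $(w,g)$. Let $\mathcal P_a$ be what remains, and let $\mathcal B$ be the union of the bundles.

Property 1 now holds. Each $(a-1)$-path has at most $2d$ extensions, so Property 2 follows by induction once we show
$$\mu:=|\mathcal B|\,d^{1-a}=O(Wd^{-b}+n). \tag{2}$$
A bundle has $K_ad^{bt}\le(2d)^a$ paths, and $K_a>2^\ell$. As $bt$ is an integer, every bundle satisfies $bt\le a-1$.

**Step 2: Sample a sketch.** For each path $P$ in a bundle for $(w,g)$, fix a *route* in $\Gamma$ from $g$ to the last node of $P$. It has $t$ edges when $g\in L_t$. Build a digraph $\Lambda$ using independent coins:

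- Keep each edge of $\Gamma$ with probability $d^{-b}$.
- For each bundle, add its edge $(w,g)$ with probability $d^{bt-a+1}\le1$.

Each $w$ has at most $(2d)^\ell$ bundles, so it reaches at most $(2d)^\ell n^{1/5}\le n^{1/4}$ outputs. Thus $\Lambda$ is always a sketch. Its expected number of edges is at most $Wd^{-b}+\mu/K_a$.

The *coins of $P$* are those of its bundle and its route. Say that $P$ *survives* if they all succeed, which has probability exactly $d^{1-a}$. If $P$ survives, then $\Lambda$ explains the first edge of $P$.

**Step 3: The survivors explain many different edges.** Let $P\in\mathcal B$ have first edge $(w,w')$. Let $N_P$ count the surviving paths $P'\in\mathcal B$ with this first edge, including $P$. We claim that
$$\mathbb E[N_P\mid P\text{ survives}]\le J.$$

There are at most $(2d)^{a-1}$ candidates $P'$. Those that share no coin with $P$ contribute at most $(2d)^{a-1}d^{1-a}\le2^\ell$.

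For any other $P'$, take the lowest edge whose coin it shares with $P$, and let $g'\in L_j$ be the lower endpoint of that edge. The vertex $g'$ lies on the route of $P$, so there are at most $s+1$ choices for it. After its first edge, $P'$ is a member of $\mathcal P_{a-1}$ leading from $w'$ into $\mathrm{Out}(g')$. By induction there are at most $K_{a-1}d^{bj}$ such paths. Each has $j$ route edges below $g'$ whose coins are not coins of $P$, so its conditional survival probability is at most $d^{-bj}$. These paths contribute at most $(s+1)K_{a-1}$ in total, which proves the claim.

The number of explained edges is at least the sum of $1/N_P$ over the surviving $P$. By Jensen's inequality its expectation is at least $\mu/J$. Lemma 7 applies to every outcome of the coins, so
$$\frac\mu J\le10\Big(Wd^{-b}+\frac{\mu}{20J}\Big)+n.$$
This gives (2). ∎

## 5 Restricting a sparse generator

In this section a *circuit* has input $x\in\{\pm1\}^N$ and at most $S$ wires, where $N\le S\le n^2$. Each non-input node is either a unit or an arbitrary real function of at most $M$ nodes. Here $M\ge m$ is an integer.

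A *state* is a pair $(Q,T)$, where $Q$ is a subcube and $T\subseteq Q$. A node is *live* if it is not constant on $T$. Every live node can be reached from an input bit along a path of live nodes. A node is *separated* if it is not live, or if only one input bit reaches it in this way. That bit is its *owner*.

The live predecessors of a separated live node are separated and have the same owner. By induction, the node is a function of its owner on $T$. Separated nodes stay separated when $T$ shrinks.

We want to separate all nodes while keeping the circuit useful. The following notion measures what is kept.

**Definition 3 (Potential).** A function $\Phi$ on states is a *potential* if it has three properties.

- **(P1)** Let $1/p$ be an integer. Form $Q'$ by keeping each free bit of $Q$ free independently with probability $p$, and fixing the others uniformly at random. Then $\mathbb E\,\Phi(Q',T\cap Q')\ge p\,\Phi(Q,T)$.
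- **(P2)** Any free bit can be fixed to some value so that $\Phi$ drops by at most $1$.
- **(P3)** Deleting at most $|Q|/N$ points from $T$ lowers $\Phi$ by at most $2$.

We use two potentials. In both, $x$ is uniform in $Q$.

*Entropy.* Let $Z$ be any function on the cube. Let $Z_T$ equal $Z$ on $T$ and the symbol $\bot$ elsewhere, and put $\Phi=H(Z_T(x))$, in bits. For (P1), assign the free bits independently and uniformly to $1/p$ blocks $x^{1},\dots,x^{1/p}$. Since the blocks are independent,
$$H(Z_T)=\sum_jI(Z_T;x^{j}\mid x^{<j})\le\sum_jI(Z_T;x^{j}\mid x^{\ne j})=\sum_jH(Z_T\mid x^{\ne j}).$$
Averaging over the partition gives (P1). Conditioning on a bit costs at most one bit of entropy, which gives (P2). For (P3), the old variable is determined by the new one, the indicator that $x$ was deleted, and $x$ itself if it was. The last two have joint entropy at most $2$.

*Edges.* Let $\mathcal E$ be any set of pairs $(x,i)$, and write $x^{\oplus i}$ for $x$ with bit $i$ flipped. Let $\Phi$ be the expected number of free $i$ such that $(x,i)\in\mathcal E$ and $x,x^{\oplus i}\in T$. Then (P1) holds with equality. Fixing a bit at random loses only one direction, which gives (P2). Each deleted point affects at most $2N$ pairs, which gives (P3).

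**Lemma 8.** *Let the circuit have constant depth $D$, with $M^{18^D}\le S$. Suppose a potential is at least $S/M$ when $Q=T=\{\pm1\}^N$. Then there is a state of potential at least $S/M^{18^D}$ in which every node is separated.*

*Proof.* The depth of a node is the length of a longest path ending there. Nodes of depth $0$ are separated. Suppose all nodes of depth less than $j$ are separated and $\Phi\ge S/M$. We separate the nodes of depth $j$ while keeping $\Phi\ge S/M^{18}$. Repeating this with $M^{18}$ in place of $M$ proves the lemma.

For a node $g$ of depth $j$, let $I_g$ be the set of owners of its live predecessors, and put $f_g=|I_g|$. Then $\sum_gf_g\le S$. Call $g$ *heavy* if $f_g>M^{14}$, and *light* otherwise. A heavy node must be a unit. Any function of one bit is affine, so on $T$ its weighted sum has the form $\theta+\sum_{i\in I_g}a_ix_i$.

Apply the restriction of (P1) with $p=M^{-16}$. Let $R$ be the set of bits left free, and put $\xi_g=|I_g\cap R|$.

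A light node is *bad* if $\xi_g\ge2$. Since $pf_g\le M^{-2}$,
$$\mathbb E[\xi_g\mathbf 1_{\rm bad}]\le\mathbb E[\xi_g(\xi_g-1)]\le pf_g/M^2.$$

For a heavy node, write $a_R=(a_i)_{i\in I_g\cap R}$. The node is *bad* if $a_R\ne0$ and one of its jumps lies within distance $M\|a_R\|_2$ of $\theta+\sum_{i\in I_g\setminus R}a_ix_i$. By Lemma 10 in Appendix B, this has probability $O(mM\sqrt p)=O(M^{-6})$. Since $pf_g>M^{-2}$, we also have $\mathbb E\xi_g^2\le p^2f_g^2+pf_g\le2M^2p^2f_g^2$. Cauchy–Schwarz gives $\mathbb E[\xi_g\mathbf 1_{\rm bad}]=O(pf_g/M^2)$.

Consequently some restriction $Q'$ satisfies
$$\Phi(Q',T\cap Q')-\sum_{g\text{ bad}}\xi_g\ \ge\ \frac{pS}M-O\Big(\frac{pS}{M^2}\Big)\ \ge\ \frac S{2M^{17}}.$$
Delete from $T\cap Q'$ every point at which some heavy node has $|\sum_{i\in I_g\cap R}a_ix_i|>M\|a_R\|_2$. By Hoeffding's inequality these points form at most a $2Se^{-M^2/2}\le1/N$ fraction of $Q'$. Then use (P2) to fix all of $I_g\cap R$ for every bad $g$. The potential is still at least $S/(2M^{17})-2\ge S/M^{18}$.

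A bad node now has no live predecessor. A heavy node that is not bad is constant, because its weighted sum is either fixed or confined to an interval without jumps. For a light node that is not bad, all live predecessors have the same owner. So every node of depth $j$ is separated. ∎

## 6 Many layers cannot be represented by fewer

Fix a net that satisfies the conclusions of Sections 3 and 4. Fix a generator of depth at most $s\le\ell$ with $W$ wires. We may assume $W\le nd^\ell$, since otherwise the desired bound holds. Call the generator *successful* if its output is within statistical distance $1-1/m$ of $y(h)$, or if its seeds are $h$ and its error is at most $\epsilon$. The constant $\epsilon$ is chosen below.

A *broadcast* for $u\in V_\ell$ consists of one seed and directed paths in the generator from that seed to at least $\beta d^\ell/6$ nodes of $F(u)$, one path for each. Put $\delta=1/(10\ell)$.

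**Lemma 9.** *Let the generator be successful. Let $U\subseteq V_\ell$ have size at least $n/2$, and let $B$ be any set of at most $n^{1-\delta}$ seeds and units. Then some $u\in U$ has a broadcast that avoids $B$.*

*Proof.* In each of the two cases below we write the seeds as functions of a uniformly random string $x$. Each seed will read $O(m^4\log n)$ bits, and flipping one bit will change at most three seeds. For each top node $u$ we also add a *monitor*, a node whose value injectively encodes the outputs in $F(u)$.

The result is a circuit of depth at most $\ell+2$, with $S=nm^6$ and $M=m^9$. Our choice of $\gamma_0$ gives $9\cdot18^{\ell+2}\gamma_0<\delta$, so $M^{18^{\ell+2}}\le n^\delta$. Thus, from any potential with initial value at least $n/m^3$, Lemma 8 produces a state $(Q,T)$ in which every node is separated and $\Phi>|B|+1$. We use this state to establish the following.

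**Claim.** *There are $x,x'\in T$ and $u\in U$ such that $x$ and $x'$ give equal values to all nodes of $B$, and different values to at least $\beta d^\ell/2$ outputs in $F(u)$.*

The claim implies the lemma. From each of these outputs, walk backwards through nodes on which $x$ and $x'$ differ until a seed is reached. These paths avoid $B$ and consist of live nodes. The monitor of $u$ is live, and if $i$ is its owner, then $i$ owns every seed we reached. Such a seed reads no other live bit, so its value at $x'$ equals its value at $x^{\oplus i}$. Hence there are at most three of these seeds, and one of them gives a broadcast.

**Case 1: Statistical distance at most $1-1/m$.** Write the seeds as in Lemma 11 of Appendix B, in terms of $x$ and an auxiliary variable $Y$ of entropy $O(n\log n/m^3)$. If the output equals $y(h)$ for a typical $h$, let $Z$ be the restriction $h|_U$. This is well defined by Lemma 5. Otherwise let $Z=\bot$.

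Couple the generator with the true net so that their outputs agree with probability at least $1/m-1/n$. Let $A$ be the event that they agree, that $h$ is typical, and that $h$ has at least $k/4$ ones in $U$. The last condition fails with probability $e^{-\Omega(k)}$, so $\Pr[A]\ge1/(2m)$. For every value $z$ we have $\Pr[A,\,Z=z]\le\rho^{k/4}\le2^{-k}$. Therefore
$$H(Z)\ge\Pr[A]\,H(Z\mid A)\ge\frac{k-\log_2(2m)}{2m}\ge\frac n{3m^2}.$$
Since $H(Z\mid Y)\ge H(Z)-H(Y)$, we can fix $Y$ so that $Z$, now a function of $x$, has entropy at least $n/m^3$.

Apply Lemma 8 to the entropy potential. In the resulting state, $Z$ takes more than $2^{|B|}$ values other than $\bot$ on $T$. Each node of $B$ takes at most two values on $T$. So some $x,x'\in T$ agree on $B$ and have distinct values of $Z$, neither equal to $\bot$. Their outputs come from typical inputs that differ at some $u\in U$. Lemma 5 gives the claim.

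**Case 2: Error at most $\epsilon$.** Choose $k$ disjoint ordered pairs of top nodes uniformly at random. For $x\in\{\pm1\}^k$, let bit $x_i$ select which node of pair $i$ is on, and call the resulting input $h(x)$. Choose $x$ and $i$ uniformly. Put $h=h(x)$ and $h'=h(x^{\oplus i})$, and let $u$ be the node of pair $i$ that is on in $h$. Both $h$ and $h'$ are uniform $k$-sparse vectors. Given $h$, the node $u$ is uniform in its support. Given $h'$, it is uniform outside its support.

Let $\mathrm{Err}(h)$ be the set of outputs that the generator gets wrong on $h$. Each output has at most $(2d)^\ell$ top ancestors, so
$$\mathbb E|\mathrm{Err}(h')\cap F(u)|\le\frac{\epsilon kd^\ell(2d)^\ell}{n-k}=O(\epsilon d^\ell).$$
Let $A_v$ count the top ancestors of $v$ that are on in $h$, and put $\lambda=\rho(2d)^\ell=O(1)$. Then $\mathbb EA_v^2\le\lambda+\lambda^2$, so $\sum_v\mathbb EA_v^2=O(kd^\ell)$. By Cauchy–Schwarz,
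$$\mathbb E|\mathrm{Err}(h)\cap F(u)|=\frac1k\,\mathbb E\sum_{v\in\mathrm{Err}(h)}A_v=O(\sqrt\epsilon\,d^\ell).$$
Choose $\epsilon$ so small that the two error counts add up to more than $\beta d^\ell/2$ with probability at most $1/8$.

Let $\mathcal E$ be the set of $(x,i)$ for which $u\in U$ and the generator's outputs on $h$ and $h'$ differ on at least $\beta d^\ell/2$ nodes of $F(u)$. By Lemma 5,
$$\Pr[(x,i)\in\mathcal E]\ge\tfrac12-\tfrac18-\tfrac2n\ge\tfrac14.$$
Fix the $k$ pairs so that this bound still holds. The edge potential then starts at $k/4\ge n/m^3$ or more.

After Lemma 8, some $x\in T$ has more than $|B|$ directions $i$ with $(x,i)\in\mathcal E$ and $x^{\oplus i}\in T$. One of these directions owns no node of $B$. Taking $x'=x^{\oplus i}$ proves the claim. ∎

*Proof of Theorem 1 and of Theorem 2, part 1.* Let the generator be successful. A broadcast has at most $r=(\ell+1)(2d)^\ell=O(m)$ nodes. We choose broadcasts for distinct top nodes, one at a time. Let $U$ be the set of top nodes not yet served, and let $B$ be the set of nodes that lie in at least $rn^\delta$ of the broadcasts chosen so far. Then $|B|\le n^{1-\delta}$, so Lemma 9 lets us continue until at least $n/2$ top nodes are served.

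In the union of these broadcasts, every out-degree is at most $(rn^\delta+1)r\le n^{2\delta}$. So every node reaches at most $n^{2\delta\ell}=n^{1/5}$ outputs. Give each node the level equal to the length of its longest path to an output, subdivide the edges that skip levels, and add the unused outputs to level $0$. The result is a shortcut of depth $s$ with at most $sW$ edges.

Let $\pi(u)$ be the seed of the broadcast for $u$, and define $\pi$ arbitrarily on unserved nodes. Theorem 6 with $b=\lceil\ell/s\rceil-1$ gives
$$\frac n2\cdot\frac{\beta d^\ell}6=O\big(Wd^{\ell-\lceil\ell/s\rceil}+nd^{\ell-1}\big).$$
Since $d\to\infty$, we conclude that $W=\Omega(nd^{\lceil\ell/s\rceil})$. ∎

## 7 Matching constructions

*Proof of Theorem 2, part 2.* Split the $\ell$ graphs into $s$ consecutive groups, each containing at most $\lceil\ell/s\rceil$ graphs. Replace each group by one layer, in which a node computes the OR of the nodes that reach it along positive edges. This uses at most $sn(2d)^{\lceil\ell/s\rceil}$ wires. Output $v$ is $1$ exactly when some active top node reaches it along positive edges.

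If at most one path leads from the active top nodes to $v$, then every active ancestor of $v$ lies on that path, and this output equals $y(h)_v$. Otherwise $v$ has two active top ancestors, which has probability at most $\lambda^2=(\rho(2d)^\ell)^2$, or $v$ belongs to an exceptional pair of Lemma 4. So the expected number of wrong outputs is at most $n\lambda^2+\sqrt n=O(\rho d^\ell\cdot kd^\ell)$. ∎

*Proof of Proposition 3.* A node outside $V_0$ has $j$ or more active top ancestors with probability at most $(2^\ell C/d)^j$. This is at most $n^{-3}$ for a constant $j$ depending on $\gamma$. By Lemma 4, for all but a $1/n$ fraction of inputs, every such node receives at most $K=2j$ paths from active top nodes. Every active node has an active top ancestor, so the same bound holds for paths from the active nodes of any higher layer. We consider only these inputs.

Fix $w\in V_a$ with $a\ge1$, and fix $a'>a$. We express $h^{(a)}_w$ as a linear combination of $\operatorname{polylog}n$ threshold gates that read only the ancestors of $w$ in $V_{a'}$. Encode each path from $V_{a'}$ to $w$ as a string of $O(\log n)$ bits, listing its nodes and edge signs from $w$ upward in fields of fixed length. Let $c_1<\dots<c_r$, with $r\le K$, be the codes of the paths that start at active nodes. Their *shape* consists of $r$, the edge signs of each code, and the first position at which $c_i$ and $c_{i+1}$ differ, for each $i$. There are $\operatorname{polylog}n$ shapes.

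The shape determines how far any two of the paths coincide. It therefore determines the signed tree obtained by merging their common initial segments. Evaluating that tree with all leaves on gives $h^{(a)}_w$, because a parent missing from the tree has no active ancestor in $V_{a'}$ and is off. If $r=0$ the value is $0$.

For a fixed shape with $r\ge1$, the branching positions define a decision tree, the compressed trie, which sorts all codes into $r$ ordered classes. The active codes have this shape exactly when three conditions hold:

- Each class contains exactly one active code.
- That code has the prescribed signs.
- The active codes of consecutive classes agree before the prescribed position.

The first condition is a system of linear equations in $h^{(a')}$. Given the first, each bit of the active code in a class is a linear function of $h^{(a')}$, so the other two conditions are linear as well. On a finite domain, a linear system is equivalent to one generic combination $z=0$ of its equations. Its indicator is $\mathbf 1[z\ge0]-\mathbf 1[z>0]$. Summing over the shapes that turn $w$ on gives the desired expression.

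Split the $\ell-1$ graphs above $V_1$ into $\lceil(\ell-1)/b\rceil$ groups of at most $b$, and use one layer of these gates for each group. Each linear combination is absorbed into the weights of the next layer. One more layer computes $\operatorname{sgn}(G_1h^{(1)})$. There are $n\operatorname{polylog}n$ gates, each of fan-in at most $d^b\operatorname{polylog}n$. ∎

**Local structure is not enough.** Let $q=d^\ell$. Arrange $q^2$ disjoint copies of one random net in a $q\times q$ grid, with independent inputs. The combined net has width $n'=q^2n$, and all its neighborhoods are those of the random net. Consider three layers.

1. For each top node $u$ and each row or column, take the OR of the copies of $u$ in that line.
2. For each output $v$ and each line, take the OR of these gates over all $u$ that reach $v$ along positive edges.
3. For each copy of $v$, take the AND of the gates for its row and its column.

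This uses at most $4n'+2qn(2d)^\ell=O(n')$ wires. An output differs from the OR construction above only if $v$ has active top ancestors both in another copy in its row and in another copy in its column. That has probability at most $(q\lambda)^2$, so the error is $O(\rho d^{3\ell})$. When $\rho=o(d^{-3\ell})$, which (1) permits, the combined net thus has a three-layer approximation of linear size with error $o(1)$. A global property such as Lemma 7 is therefore necessary for Theorem 2.

## 8 Conclusions

For the degrees covered here, no learner can save even one layer of the model of [ABGM14] unless its hypothesis is larger by a factor $\Omega(d)$. This holds regardless of running time and sample size.

Three questions remain open. First, our range of $\gamma$ shrinks exponentially with $\ell$. The loss comes entirely from Lemma 8, as Section 4 needs only $\gamma\le c/\ell$ for a small absolute constant $c$. Second, for statistical distance a gap of one layer remains between Theorem 1 and Proposition 3. Third, we do not handle ReLU gates of unlimited precision, where a single wire can carry many bits. It would be interesting to know whether such gates can make a random net shallower.

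## References

- [ABGM14] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML 2014. arXiv:1310.6343.
- [BFH+26] A. Bernstein, H. Fleischmann, B. Haeupler, G. Hoppenworth, T. Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043.
- [CSS18] R. Chen, R. Santhanam, S. Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. *Theory of Computing* 14, 2018.
- [CT19] L. Chen, R. Tell. Bootstrapping results for threshold circuits "just beyond" known lower bounds. STOC 2019.
- [Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS* 51, 1945.
- [ES16] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT 2016.
- [GT18] O. Goldreich, A. Tal. Matrix rigidity of random Toeplitz matrices. *Computational Complexity* 27, 2018.
- [Hes03] W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.
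- [IPS97] R. Impagliazzo, R. Paturi, M. Saks. Size-depth tradeoffs for threshold circuits. *SIAM J. Comput.* 26, 1997.
- [KM26] N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.
- [LV12] S. Lovett, E. Viola. Bounded-depth circuits cannot sample good codes. *Computational Complexity* 21, 2012.
- [Nec66] E. Nechiporuk. A Boolean function. *Soviet Math. Doklady* 7, 1966.
- [Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.
- [PS94] R. Paturi, M. Saks. Approximating threshold circuits by rational functions. *Information and Computation* 112, 1994.
- [Saf26] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
- [ZL26] H. Zhou, J. Li. ScaleShift: base-two wire lower bounds for threshold circuits. arXiv:2612.00239.

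## A Random Graph Properties

*Proof of Lemma 4.* The degree bounds follow from Chernoff's inequality and $d\ge\log^2n$.

A connected graph with at most one cycle has at most two simple paths between any two vertices. So three distinct directed paths with common endpoints form a subgraph with at most $3\ell$ edges, and with more edges than vertices. The expected number of such subgraphs is $O(d^{3\ell}/n)=o(1)$.

Two distinct paths with common endpoints form a subgraph with at most $2\ell$ edges, and with at least as many edges as vertices. The expected number of these is $O(d^{2\ell})=o(\sqrt n)$. Markov's inequality finishes the proof. ∎

## B Auxiliary Lemmas

The first lemma is a form of the structural lemma of [CSS18]. The proof uses random blocks, as in Peres's bound on noise sensitivity [Per04]. It also uses the theorem of Erdős [Erd45]: a sum of $J$ reals of magnitude at least $r>0$, with independent uniform signs, lies in any given open interval of length $2r$ with probability $O(1/\sqrt{J+1})$.

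**Lemma 10.** *Let $a\in\mathbb R^N$, $\theta\in\mathbb R$ and $t\ge1$, and let $1/p$ be an integer. Let $R$ contain each index independently with probability $p$, and let $x$ be uniform in $\{\pm1\}^N$. Then*
$$\Pr\Big[a_R\ne0\ \text{ and }\ \Big|\sum_{i\notin R}a_ix_i-\theta\Big|\le t\|a_R\|_2\Big]=O(t\sqrt p).$$

*Proof.* Assign the indices independently and uniformly to $1/p$ blocks, and let $R$ be a uniformly random block. Fix the partition, and order the blocks so that the norms of $a$ on them satisfy $\sigma_1\ge\sigma_2\ge\cdots$. Suppose $R$ is block $j$ and $\sigma_j>0$.

The sums $X_1,\dots,X_{j-1}$ over the earlier blocks are independent and symmetric, with $\mathbb EX_i^2=\sigma_i^2$ and $\mathbb EX_i^4\le3\sigma_i^4$. By the Paley–Zygmund inequality, each has magnitude at least $\sigma_j/2$ with probability at least $3/16$. The number $J$ that do so dominates a binomial variable, and hence $\mathbb E[1/(J+1)]\le16/(3j)$.

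Condition on these magnitudes and on all the other summands. Erdős's theorem bounds the probability of an interval of length $2t\sigma_j$ by $O(t/\sqrt{J+1})$, which has expectation $O(t/\sqrt j)$. Averaging over $j\le1/p$ gives $O(t\sqrt p)$. ∎

**Lemma 11.** *Let a generator have depth at most $\ell$ and $W\le nd^\ell$ wires, and ignore the seeds without wires. At a cost of $1/n$ in the statistical distance of the output, its seeds can be produced from a discrete variable $Y$ of entropy $O(n\log n/m^3)$ and an independent uniform string $x$. For each value of $Y$, every seed reads $O(m^4\log n)$ bits of $x$, and flipping one bit changes at most three seeds.*

*Proof.* There are at most $W=O(nm)$ seeds.

Suppose they are independent. Take $Y$ constant, and write each seed as a nondecreasing function of a uniform variable in $(0,1)$. When all other seeds are fixed, the range of one seed splits into at most $(2mW+1)^\ell$ intervals, possibly single points, on each of which every unit is constant. This follows by induction on depth: wherever the earlier units are constant, each weighted sum is affine in the seed, so it is constant or meets each jump at most once. Rounding one uniform variable to the midpoint of a dyadic interval, specified by $O(\log n)$ bits, therefore changes the output with probability at most $n^{-3}$. Round the variables one after another. Each bit then affects a single seed.

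Suppose instead that the seeds come from a uniform vector with a prescribed number of ones. Split them into $\lceil W/m^4\rceil$ or fewer blocks of size at most $m^4$, and let $Y$ list the number of ones in each block. Then $H(Y)=O(n\log n/m^3)$. Given $Y$, the blocks are independent, and each is a uniformly random rearrangement of a fixed string.

Produce each block by the Fisher–Yates shuffle, whose step $j$ swaps position $j$ with a uniformly random position in $\{1,\dots,j\}$. Using $O(\log n)$ fresh bits per step keeps the total error below $1/n$. Flipping one bit replaces a single swap $(j\ i)$ by $(j\ i')$, and this changes the final arrangement in at most three positions. ∎
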